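# Linear Competitive Bounds for Smoothed Online Allocation of Dedicated Resources in Two-Tier Cloud Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Jiao, Tulino, Llorca, Jin, and Sala studied online resource allocation in multi-tier cloud networks, charging a cloud for reconfiguration only when its total allocation grows. We study their two-tier problem with dedicated resources, where the charge applies separately to the allocation of each edge cloud. With hard capacities and worst-case prices, we prove that the optimal competitive ratio on the complete network of $k\ge2$ clouds and $n\ge2$ edge clouds is $\Theta(kn)$. General convex body chasing is therefore optimal for this problem up to a constant factor. The lower bound allows randomization and any fixed prediction window. Two clouds already force $\Omega(n)$ without operating costs, if one is free to reconfigure. For integer workloads and capacities, total capacity $C$, and reconfiguration prices within a factor $\Delta$ of each other, we give an $O(\min\{k,n\}\,\Delta\log(2knC))$-competitive algorithm that never exceeds a capacity. We also show that polynomial dependence on both $\min\{k,n\}$ and $\Delta$ is necessary. In particular, maintaining an exact fractional bipartite perfect matching with unit switching costs has competitive ratio between $\Omega(n^{1/3})$ and $O(n\log n)$.**

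***Index Terms*—Cloud networks, resource reconfiguration, competitive analysis, convex body chasing, fractional matching.**

## I. Introduction

A service deployed across edge and core clouds must keep adjusting its resources to workloads and prices that it cannot foresee, and it pays for each adjustment. Jiao *et al.* [1] formulated this problem for multi-tier networks and solved it online by regularization. Their competitive ratio grows with the number of clouds and with the capacities. They suggested that a large ratio might be inherent, and left the best possible ratio open.

Their model pools the resources of a cloud, so that a virtual machine passes from one edge cloud to another for free. When machines hold the software or state of a particular tenant, such a handover is itself a reconfiguration. We ask for the best possible ratio in this *dedicated* case. The formulation changes by the position of one summation sign, but three difficulties arise.

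First, a capacity now couples several separately priced variables. An algorithm cannot hedge by over-provisioning, because what it keeps for one edge cloud is denied to another.

Further, the general tools leave a wide gap. For covering and packing constraints, logarithmic ratios are known if capacities may be exceeded by a constant factor [3]. With exact capacities, the generic guarantee is that of convex body chasing [4], [5], which is linear in the number of variables.

Finally, the known lower bounds do not apply. The $\Omega(\sqrt D)$ bounds in dimension $D$ [3], [6] and the recent $\Omega(D)$ bound [7] let the adversary choose the geometry of its constraints. Here it has one fixed bipartite network, and it chooses only workloads and prices.

We make the following contributions.

We determine the optimal ratio on every complete network with $k,n\ge2$, for worst-case capacities and prices. It is $\Theta(kn)$ (Corollary 1). This follows from a lower bound for arbitrary topologies (Theorem 3), which is the main result. It is already linear with only two clouds, or with only two edge clouds. Its instances use small integer data and an exponentially long horizon, and some reconfiguration prices are zero or very small.

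For integer data and reconfiguration prices in $[1,\Delta]$, we design a regularized algorithm that respects all capacities exactly. Its ratio is linear in $\Delta$ and in the size of the smaller tier, and logarithmic in the network size and total capacity (Theorem 1). We show that polynomial dependence on the first two parameters is unavoidable (Theorem 4), although the exponents do not match.

We also obtain a result for the pooled model of [1] itself. Suppose that the minimum operating cost of each slot is subtracted from the online and offline costs. Then the optimal ratio with one edge cloud and $k$ clouds is $\Theta(k)$ (Corollary 2). We do not determine the ordinary competitive ratio of the pooled model.

## II. Model Formulation

### A. Models and Notations

*System:* A bipartite graph $G$ with $m$ links and no isolated vertices joins $k$ upper-tier clouds $i\in\mathcal I$ to $n$ edge clouds $j\in\mathcal J$. A link means that the pair meets the service level agreement. We call upper-tier clouds simply *clouds*, and put $\nu=\min\{k,n\}$. Cloud $i$ has capacity $C_i$ and reconfiguration price $b_i\ge0$. Link $ij$ has capacity $B_{ij}$ and reconfiguration price $d_{ij}\ge0$. These data are known in advance, and $C=\sum_iC_i$.

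*Workload and Prices:* Slot $t$ reveals workloads $\lambda_{jt}\ge0$ and operating prices $a_{it}\ge0$ and $c_{ijt}\in[0,\infty]$. A link of infinite price is *closed* and must have allocation zero. Every slot is assumed feasible.

*Movement:* For a sequence $v_1,v_2,\dots$ starting from $v_0$, write $\operatorname{mov}(v)=\sum_t\|v_t-v_{t-1}\|_1$. Unless stated otherwise, $v_0=0$. For a nonnegative sequence starting from zero, the movement is at most twice the total increase. We write $v(S)=\sum_{e\in S}v_e$.

### B. Problem Formulation

Let $x_{ijt}$ be the resources of cloud $i$ dedicated to $j$. Let $y_{ijt}$ be the link allocation and $s_{ijt}$ the routed workload. All start at zero. Problem $\mathbf P$ is

$$
\begin{aligned}
\min\ &\sum_t\sum_{ij}\Big(a_{it}x_{ijt}+c_{ijt}y_{ijt}+b_i[x_{ijt}-x_{ij,t-1}]^++d_{ij}[y_{ijt}-y_{ij,t-1}]^+\Big)\\
\text{s.t. }&0\le s_{ijt}\le\min\{x_{ijt},y_{ijt}\},\qquad \sum_i s_{ijt}\ge\lambda_{jt},\\
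&\sum_jx_{ijt}\le C_i,\qquad y_{ijt}\le B_{ij}.
\end{aligned}
$$

Problem $\mathbf P_1$ of [1] differs only in charging $b_i[\sum_jx_{ijt}-\sum_jx_{ij,t-1}]^+$ at cloud $i$.

An online algorithm is $R$-competitive if $\mathbb E[\mathrm{ALG}]\le R\cdot\mathrm{OPT}+A$ on every fixed input sequence, where $A$ may depend on the network but not on the sequence. Let $R(G)$ be the supremum, over capacities and reconfiguration prices, of the best achievable ratio on $G$.

*Remarks:* If $k=n$ and all workloads and capacities equal one, then $x_t=s_t$ is a fractional perfect matching. With $b_i=d_{ij}=1$, problem $\mathbf P$ is then the fractional bipartite version of multistage matching [9], up to constant factors.

We use Hoffman's bound [10]. For each matrix $A$ there is a constant $h$, independent of $\beta$, with the following property. If $Av\ge\beta$ is feasible, any point violating each inequality by at most $\epsilon$ is within $\ell_1$ distance $h\epsilon$ of a solution. In particular, closed links in our lower bounds can be given a sufficiently large finite price: rounding a decision to one that avoids them then saves more than it costs.

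## III. Online Algorithm and Competitiveness

In Sections III-A to III-C, workloads and capacities are integers and $1\le b_i,d_{ij}\le\Delta$. We may assume $B_{ij}\le C_i$ and $C\ge1$.

### A. Key Idea

A forced change in a flow can be absorbed along cycles, and simple cycles in a two-tier network have length $O(\nu)$. It therefore suffices to keep the total forced change small, which regularization does. We proceed in three steps:

- **Step 1:** Express all slots as price vectors on one fixed circulation polytope.
- **Step 2:** Hold an *anchor* point fixed during an epoch, and route around its expensive coordinates.
- **Step 3:** Update the anchor by a regularized subproblem when the epoch ends.

### B. Algorithm Design

**Step 1.** Direct each link from $i$ to $j$, with capacity $B_{ij}$. Add a root, an arc of capacity $C_i$ from the root to each $i$, and $C$ ordered unit arcs from each $j$ to the root. Describe a circulation by two coordinates per arc, its flow and its spare capacity. This gives a polytope $Q\subseteq[0,C]^N$, where $N=2(k+m+nC)$. Put $\kappa=4\nu+4$.

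We use two standard facts. First, the vertices of $Q$ are integral. Second, for $w,w'\in Q$ there is a *cycle decomposition*

$$w'-w=\sum_g\alpha_g\,g,\qquad \alpha_g>0,\quad g\in\{0,\pm1\}^N. \tag{1}$$

Each $g$ comes from a simple cycle and agrees in sign with $w'-w$ on its support. A simple cycle has at most $2\nu+2$ arcs, so $\|g\|_1\le\kappa$. Adding any subset of the terms to $w$ gives a point of $Q$ lying coordinatewise between $w$ and $w'$.

In slot $t$, give the flow coordinate of link $ij$ the price $a_{it}+c_{ijt}$. Give infinite price to the spare coordinates of the first $\lambda_{jt}$ arcs leaving $j$. All other prices are zero. A point of $Q$ that vanishes on the coordinates of infinite price gives a feasible decision, by setting $x=y=s$ equal to its link flows.

**Step 2.** View slot $t$ as the time interval $[t-1,t)$, and let $\pi(\tau)$ be the price vector at time $\tau$. The first anchor is the zero circulation. In an epoch that starts at time $\tau_0$ with anchor $w$, define

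$$\ell_e(\tau)=\min\Big\{1,\int_{\tau_0}^{\tau}\pi_e\Big\},$$

with $\ell_e(\tau)=1$ if $\pi_e$ is infinite anywhere in $[\tau_0,\tau]$. The epoch ends at the first time when $\langle\ell,w\rangle\ge1/2$, which may be $\tau_0$ itself.

Until then we maintain a *running point* $\tilde w$, starting at $w$. It is repaired whenever the set $Z=\{e:\ell_e=1\}$ grows.

*Lemma 1:* The running point can be kept in $Q$ with $\tilde w\le2w$ and $\tilde w(Z)=0$. During an epoch it moves by at most $\kappa$ and incurs operating cost at most $1$.

*Proof:* Write $w$ as the mean of a random integral vertex of $Q$. That vertex is nonzero on $Z$ with probability at most $w(Z)\le\langle\ell,w\rangle<1/2$. Its mean conditioned on vanishing on $Z$ is thus a point $\bar w\in Q$ with $\bar w\le2w$.

When $Z$ grows, decompose $\bar w-\tilde w$ as in (1), and add to $\tilde w$ the terms that meet $Z$. The result vanishes on $Z$ and is at most $2w$. The added terms have total weight at most the previous value of $\tilde w(Z)$, which is at most twice the $w$-mass of the new elements of $Z$. Hence all repairs together move at most $2\kappa\,w(Z)\le\kappa$.

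Coordinate $e$ incurs operating cost at most $2w_e\ell_e$, and $\langle\ell,w\rangle<1/2$ before the epoch ends. □

**Step 3.** Let $\delta=1/(8N)$ and

$$D(v,w)=\sum_e\Big((v_e+\delta)\ln\frac{v_e+\delta}{w_e+\delta}-v_e+w_e\Big).$$

This is the regularizer of [1], [2]. When an epoch ends with vector $\ell$, the next one starts at the same instant, with anchor

$$w'=\arg\min_{v\in Q}\ \langle\ell,v\rangle+D(v,w). \tag{2}$$

Once slot $t$ is revealed, the algorithm simulates $[t-1,t)$ and outputs the time average of the running point. Inequality (4) below shows that only finitely many epochs occur.

### C. Competitive Analysis

*Theorem 1:* For integer workloads and capacities and reconfiguration prices in $[1,\Delta]$, this deterministic algorithm is feasible for $\mathbf P$ and is $O(\nu\Delta\log(2mC))$-competitive.

*Remarks:* For fractional perfect matchings with unit reconfiguration prices, the ratio is $O(n\log n)$. Convex body chasing gives $O(n^2)$. We make no claim about running time.

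*Lemma 2:* For a completed epoch let $L=\sum_e\ell_e(w_e+\delta)$, so that $L\ge1/2$. Then $\|w'-w\|_1\le\kappa L$, and every $v\in Q$ satisfies

$$L/4\le\langle\ell,v\rangle+D(v,w)-D(v,w').$$

*Proof:* Put $\theta_e=\ln\frac{w'_e+\delta}{w_e+\delta}$. Optimality in (2) gives

$$\langle\ell+\theta,\,v-w'\rangle\ge0\qquad\text{for all }v\in Q. \tag{3}$$

Decompose $w'-w$ as in (1), and take $v=w'-\alpha_gg$. Since $\theta_e$ has the sign of $g_e$ on the support of $g$,

$$0<\sum_{e:g_e\ne0}|\theta_e|\le\sum_{e:g_e=-1}\ell_e.$$

So some $e$ has $g_e=-1$ and $|\theta_e|\le\ell_e$. Charge $\alpha_g$ to that coordinate. The total charged to $e$ is at most

$$w_e-w'_e\le(w_e+\delta)|\theta_e|\le(w_e+\delta)\ell_e.$$

Thus $\sum_g\alpha_g\le L$, which proves the first claim.

Next, substitute $\langle\theta,v-w'\rangle=D(v,w)-D(v,w')-D(w',w)$ into (3):

$$\langle\ell,v+\delta\mathbf1\rangle+D(v,w)-D(v,w')\ge\langle\ell,w'+\delta\mathbf1\rangle+D(w',w).$$

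Minimizing the right side coordinatewise, without the constraint $w'\in Q$, gives $\sum_e(w_e+\delta)(1-\exp(-\ell_e))\ge L/2$. Finally, $\langle\ell,\delta\mathbf1\rangle\le1/8\le L/4$. □

*Proof of Theorem 1:* From an offline optimum, take the link flows $\min\{x^*_{ijt},y^*_{ijt}\}$. Their movement is at most $2\,\mathrm{OPT}$. Fill the unit arcs of each edge cloud in order. This gives a path $w^*$ in $Q$ that starts at the first anchor, has operating cost at most $\mathrm{OPT}$, and satisfies $\operatorname{mov}(w^*)\le12\,\mathrm{OPT}$.

For an epoch $[\tau_0,\tau_1]$, apply Lemma 2 with $v=w^*(\tau_1)$. Comparing each coordinate of $v$ with its minimum over the epoch shows that $\langle\ell,v\rangle$ is at most the operating cost plus the movement of $w^*$ in $(\tau_0,\tau_1]$.

On $Q$, the function $D$ is nonnegative and $\eta$-Lipschitz in its first argument for the $\ell_1$ norm, where $\eta=\ln(1+C/\delta)$. Summing over any initial sequence of completed epochs therefore gives

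$$\sum L\le4\big(1+12(1+\eta)\big)\mathrm{OPT}. \tag{4}$$

In a completed epoch, the running point moves by at most $2\kappa+\kappa L\le5\kappa L$, including its jump to the next anchor. The epoch thus costs at most $(2+10\kappa\Delta)L$. An unfinished last epoch costs at most $1+2\kappa\Delta$. Averaging over slots preserves feasibility and operating cost, and does not increase movement. Since $\eta=O(\log(2mC))$, the theorem follows. □

### D. Generalization

For arbitrary data we use Sellke's theorem [4]: in any $D$-dimensional normed space, an online algorithm can move into each of a sequence of compact convex sets with total movement at most $D$ times the optimum. The following consequence is standard.

*Theorem 2:* $R(G)\le4m+2$ for every $G$.

*Proof:* Add a coordinate $h$, and use the norm $|h|+\sum b_i|x_{ij}|+\sum d_{ij}|y_{ij}|$, projecting out coordinates of price zero. For slot $t$, request the set where $(x,y)$ is feasible and $h$ lies between its operating cost and the largest feasible operating cost. Then request the capacity box with $h=0$.

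The chaser's movement bounds the cost of the resulting allocation. The optimal movement is at most $2\,\mathrm{OPT}$, and the dimension is at most $2m+1$. □

## IV. Limitation of Online Algorithms

Let $W$ range over vertex sets that induce connected subgraphs of $G$. Let $e_i(W)$ count the links from cloud $i$ into $W$, and define

$$g(G)=\max_W\sum_{i\in\mathcal I\setminus W}\lfloor e_i(W)/2\rfloor.$$

*Theorem 3:* In each setting below, there are integer capacities for which every randomized online algorithm has the stated competitive ratio on integer workloads. Throughout, $d_{ij}=0$, and operating prices are zero except on closed links.

- **(a)** On any topology $G$, with suitable $b_i\in\{0,1\}$, the ratio is $\Omega(g(G))$.
- **(b)** With two clouds linked to all $n$ edge clouds, $b_1=1$, $b_2=0$, and no closed links, it is $\Omega(n)$.
- **(c)** With two edge clouds linked to all $k$ clouds, all $b_i=1$, and $C_i\le2$, it is $\Omega(k)$.

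The constants are absolute. The zero reconfiguration prices may be replaced by sufficiently small positive ones.

*Corollary 1:* For the complete network with $k,n\ge2$, we have $R(G)=\Theta(kn)$.

*Proof:* Let $W$ consist of all edge clouds and one cloud. Then $g(G)\ge(k-1)\lfloor n/2\rfloor\ge kn/6$. Apply Theorems 2 and 3. □

*Remarks:* The bound of [1] is roughly the number of clouds times the largest capacity. In (b) the total capacity is $O(n)$, and in (c) each capacity is constant. So each of these two factors is separately necessary for dedicated resources.

Exact capacities are essential. In setting (b), the algorithm of [3] has ratio $O(\epsilon^{-1}\log(2/\epsilon))$ if capacities may be exceeded by a factor $1+\epsilon$.

A fixed prediction window does not help. Repeat each slot as many times as the window is long, and keep the algorithm's decision at the first copy. The repetitions cost the offline solution nothing.

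### A. Key Idea

In setting (b), the second cloud is free, so a slot requires only that $\sum_j[\lambda_j-x_{1j}]^+\le C_2$. This lets the adversary test the sum of any subset of the allocations at the first cloud. We build a hard instance from such tests:

- **Step 1:** Make the network enforce a budget and one subset sum per slot.
- **Step 2:** Repeat these slots to enforce linear systems with coefficients in $\{0,\pm1\}$.
- **Step 3:** Construct a recursive game in which every two new variables add a constant to the ratio.
- **Step 4:** Produce the small coefficients that this game needs, losing only constant factors in dimension and movement.

### B. From Networks to Linear Systems

**Step 1.** In the *budget problem* of size $q$, the state is $\xi\in\mathbb R_+^{2q}$ with $\sum_e\xi_e\le2q$. A request $(S,\alpha)$ requires $\xi(S)\ge\alpha$, where $S$ is nonempty and $\alpha\in\{0,\dots,2q\}$.

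Index the coordinates by $1^\pm,\dots,q^\pm$. A state is *paired* if $\xi_{j^\pm}=1\pm z_j$ for some $z\in[-1,1]^q$. We denote that state by $\xi(z)$.

*Lemma 3:* Suppose $q\le g(G)$, $2q\le n$, or $2q\le k$ in setting (a), (b), or (c), respectively. Give the *heavy* clouds specified in the proof the reconfiguration price $b>0$. Give all other clouds and all links the price $b'\ge0$. Each request can be translated into one slot so that:

1. Every online solution of $\mathbf P$ gives an online solution of the budget problem with $\operatorname{mov}(\xi)\le2\,\mathrm{ALG}/b$.
2. Every paired solution $\xi^*$ of $T$ requests gives $\mathrm{OPT}\le b\operatorname{mov}(\xi^*)+2b'CT+bC$.

In settings (b) and (c), $C\le6q$.

*Proof:* Set $B_{ij}=C_i$. Unused clouds have capacity zero, and unused edge clouds have workload zero.

*(a)* Take $W$ attaining $g(G)$, a spanning tree $F$ of $W$, and an edge cloud $j_0\in W$. The clouds outside $W$ are heavy. At each of them select $2q_i$ links into $W$, where $\sum_iq_i=q$, and set $C_i=2q_i$. Let $\xi$ be the restriction of $x$ to the selected links. The capacities imply the budget.

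Give each cloud $i\in W$ capacity $2q\deg_F(i)$. For a request $(S,\alpha)$, open only the links in $F\cup S$. Give each edge cloud $j\in W$ workload $2q\deg_F(j)$, with an extra $\alpha$ at $j_0$. The total workload exceeds the total capacity inside $W$ by $\alpha$, so feasibility implies $\xi(S)\ge\alpha$.

Conversely, suppose $\xi$ is paired and $\xi(S)\ge\alpha$. Number the selected links so that each pair lies at one cloud; then the heavy capacities hold. Route a total of $\alpha$ over $S$ within $\xi$, and put $2q$ on each tree link. The remaining imbalances sum to zero, and their positive part is at most $\alpha$. They are removed by changing each tree flow by at most $\alpha\le2q$, which keeps it nonnegative.

*(b)* Cloud 1 is heavy, $C_1=2q$, $C_2=4q$, and $\xi_j=x_{1j}$. For a request, choose integer workloads that are zero outside $S$, at least $2$ on $S$, and sum to $4q+\alpha$. Feasibility implies $\xi(S)\ge\alpha$. A paired state satisfying the request is completed by $x_{2j}=\lambda_j-\xi_j$ on $S$.

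*(c)* Use $2q$ heavy clouds of capacity $2$, and let $\xi_i=x_{i1}$. Edge cloud 2 always has workload $2q$ and open links, which implies the budget. For a request, edge cloud 1 has workload $\alpha$, and only its links to $S$ are open. A paired state is completed by $x_{i2}=2-\xi_i$.

Claim 1 holds because increases in $\xi$ have price $b$. For claim 2, meet the workloads exactly and take $y=s$. The heavy clouds cost at most $b\operatorname{mov}(\xi^*)+bC$. The other allocations total at most $2C$ in each slot. □

**Step 2.** A *signed polytope* is a nonempty subset of $[-1,1]^q$ defined by inequalities with coefficients in $\{0,\pm1\}$ and integer right sides.

*Lemma 4:* Each signed polytope $K$ can be translated into a finite list of budget requests, all satisfied by $\xi(z)$ for every $z\in K$. An online solution $\xi$ of the lists for $K_1,K_2,\dots$ gives online points $z_t\in K_t$ with $\operatorname{mov}(z)\le\operatorname{mov}(\xi)+q$.

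*Proof:* Request $\xi_{j^+}+\xi_{j^-}\ge2$ for each $j$. Together with the budget, these inequalities force a paired state. Translate $\langle\sigma,z\rangle\ge\beta$ into $\xi(S)\ge|S|+\beta$, where $S$ contains $j^+$ if $\sigma_j=1$ and $j^-$ if $\sigma_j=-1$. Omit vacuous inequalities. With the budget and nonnegativity, this system defines exactly $\xi(K)$.

After removing repeated rows, only finitely many coefficient matrices can occur. Let $h\ge1$ be a common Hoffman constant, and present the system in $\lceil2h\rceil$ passes.

If the algorithm moves by $\mu_t$ during the passes for $K_t$, then it moves by at most $\mu_t/(2h)$ in one of them. Its state at the end of that pass violates each inequality by at most this amount. That state is therefore within $\mu_t/2$ of some $\xi(z_t)$ with $z_t\in K_t$.

By the triangle inequality, the points $\xi(z_t)$, starting from $\xi(0)$, move by at most $2\operatorname{mov}(\xi)+2q$. Their movement equals $2\operatorname{mov}(z)$. □

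### C. A Recursive Game

**Step 3.** Let $r\ge32$ be a power of two, and put $M=2r$. Level $p\in\{1,\dots,r\}$ has two nonnegative variables $u_p=(u_p^0,u_p^1)$, with sum $|u_p|$. Define random request sequences $\mathcal G_p$ as follows.

- $\mathcal G_1$ has $M^2/2$ requests, alternating between $u_1^0=0$ and $u_1^1=0$.
- $\mathcal G_{p+1}$ begins with the *reset* $u_1=\dots=u_p=0$, followed by $2M^2$ independent rounds. A round draws a uniform $\sigma\in\{0,1\}$ and issues a fresh copy of $\mathcal G_p$, with the equation

$$|u_p|=u_{p+1}^\sigma/M^2 \tag{5}$$

added to every request of the copy. The round ends with a reset.

Let $T$ be the length of $\mathcal G_p$. A *run with drive* $\phi_0,\dots,\phi_T\ge0$ is a trajectory of levels $1,\dots,p$ that vanishes at times $0$ and $T+1$. At each time $1\le t\le T$, it satisfies request $t$ and $|u_p|=\phi_t$. The run is *online* if its state and its drive at each time depend only on the requests so far. Write $V(\phi)=\sum_{t=1}^T|\phi_t-\phi_{t-1}|$.

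*Lemma 5:* Every online run of $\mathcal G_p$ satisfies

$$\mathbb E\big[\operatorname{mov}(u)+M^2V(\phi)\big]\ge M^2\phi_0.$$

*Proof:* Note that $\phi_t\ge\phi_0-V(\phi)$ for all $t$. For $p=1$, consecutive states use different coordinates. The movement is therefore $2\sum_{t=1}^T\phi_t$, and the claim follows.

Consider a round of $\mathcal G_{p+1}$ whose preceding reset is at time $t$. Condition on the history through $t$ and on $\sigma$. The lower levels form an online run of $\mathcal G_p$ with drive $u_{p+1}^\sigma/M^2$. The variation of this drive, multiplied by $M^2$, is at most the movement of level $p+1$ in the round.

By induction, the conditional expected movement of all levels in the round is at least $u_{p+1}^\sigma(t)$. Since $\sigma$ is independent of the state at time $t$, the average of this bound over $\sigma$ is $\phi_t/2$. Summing over the $2M^2$ rounds gives $\mathbb E\operatorname{mov}(u)\ge M^2(\phi_0-\mathbb EV(\phi))$. □

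*Lemma 6:* Let $R_p=1+(p-1)/128$. For every constant drive $\phi$, there is an offline run of $\mathcal G_p$ with variables in $[0,\phi]$ and expected movement at most $M^2\phi/R_p$.

*Proof:* The case $p=1$ is immediate. For the induction step, choose a power of two $\tau\in[16R_p,32R_p)$. Then $\tau\le32+r/4\le M$, so the rounds of $\mathcal G_{p+1}$ split into blocks of $\tau^2$ rounds.

In each block, put all of $\phi$ on the side of level $p+1$ that is drawn less often. This costs at most $2\phi$ per block, including entry and exit. When the other side is drawn, the lower levels stay at zero. When the chosen side is drawn, their expected movement is at most $\phi/R_p$, by induction.

A sum $X$ of $\tau^2$ independent signs has $\mathbb EX^2=\tau^2$ and $\mathbb EX^4\le3\tau^4$. Hölder's inequality gives $\mathbb E|X|\ge\tau/\sqrt3\ge\tau/2$. The chosen side is thus drawn at most $\tau^2/2-\tau/4$ times per block in expectation. The total expected movement, divided by $M^2\phi$, is at most

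$$
\frac4{\tau^2}+\frac1{R_p}\Big(1-\frac1{2\tau}\Big)
\le\frac1{R_p}\Big(1-\frac1{4\tau}\Big)
\le\frac1{R_p}\Big(1-\frac1{128R_p}\Big)
\le\frac1{R_{p+1}}. \qquad\square
$$

### D. Competitive Analysis

**Step 4.** Equation (5) has the coefficient $M^{-2}$, which Lemma 4 does not allow. Halving each variable repeatedly would multiply the dimension by $\Theta(\log M)$. Instead we scale all $M$ variables together.

Let $H$ be the Sylvester–Hadamard matrix of order $M$. Its entries are $\pm1$, and $H^2=M\,\mathrm{Id}$. Introduce $u^{(1)},\dots,u^{(4)}\in\mathbb R^M$ and impose

$$u=Hu^{(1)},\quad u^{(1)}=Hu^{(2)},\quad u^{(2)}=Hu^{(3)},\quad u^{(3)}=Hu^{(4)}. \tag{6}$$

Then $u^{(4)}=u/M^2$. So (5) has coefficients in $\{0,\pm1\}$ when written in the vector $z=(u,u^{(1)},\dots,u^{(4)})$, of dimension $q=10r$.

The map $H/M$ increases neither the $\ell_1$ norm nor the $\ell_\infty$ norm. Hence $u\in[0,1]^M$ gives $z\in[-1,1]^q$, and

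$$\operatorname{mov}(u)\le\operatorname{mov}(z)\le\Big(2+\frac2M+\frac1{M^2}\Big)\operatorname{mov}(u)\le3\operatorname{mov}(u). \tag{7}$$

*Proof of Theorem 3:* Take the largest power of two $r$ for which $q=10r$ is allowed in Lemma 3. If no such $r\ge32$ exists, the claimed bound is trivial.

Issue $\Lambda$ independent copies of $\mathcal G_r$, with $|u_r|=1$ throughout each copy and the request $u=0$ after it. Add (6) and $u\ge0$ to every request. These requests are signed polytopes, nonempty by Lemma 6. Translate them into slots by Lemmas 4 and 3, with $b=1$ and $b'=0$.

Fix the random choices of an online algorithm. Lemma 5 with drive $1$, together with (7) and the two translations, gives

$$\Lambda M^2\le\mathbb E\operatorname{mov}(z)\le2\,\mathbb E[\mathrm{ALG}]+q.$$

This remains true after averaging over the algorithm's choices. Lemma 6 and (7) give a paired offline solution, so

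$$\mathbb E[\mathrm{OPT}]\le6\Lambda M^2/R_r+2q+C.$$

As $\Lambda\to\infty$, the competitive ratio is at least $R_r/12\ge r/1536$. This proves all three bounds.

Each copy has a bounded number of slots. A sufficiently small $b'>0$ therefore at most doubles the offline bound. □

### E. A Consequence for Pooled Resources

Let $\mathrm{BASE}$ be the sum, over slots, of the minimum feasible operating cost. Every solution pays at least this amount.

*Corollary 2:* Consider problem $\mathbf P_1$ of [1] with one edge cloud and $k$ clouds. For worst-case capacities and prices, the optimal competitive ratio of $\mathrm{ALG}-\mathrm{BASE}$ against $\mathrm{OPT}-\mathrm{BASE}$ is $\Theta(k)$.

*Proof:* With one edge cloud, $\mathbf P_1$ and $\mathbf P$ coincide. For the upper bound, subtract the slot minimum in the proof of Theorem 2.

For the lower bound, use $2q\le k$ clouds with $C_i=B_{i1}=2$, $b_i=1$, and $d_{i1}=0$. Translate $(S,\alpha)$ into two slots. The first has workload $\alpha$, only the links to $S$ open, and no other operating prices. The second has workload $2q$, all links open and free, and $a_{it}=1$. A paired solution costs at most $\mathrm{BASE}+\operatorname{mov}(\xi^*)$.

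Let $x,x'$ be the online decisions in the two slots. Obtain a valid budget state $\xi$ by removing the excess $[\sum_ix_i-2q]^+$ from $x$, first outside $S$ and then inside it. The excess is at most $\|x-x'\|_1+(\sum_ix'_i-2q)$, and the last term is the second slot's operating cost above its minimum. It follows that $\operatorname{mov}(\xi)\le6(\mathrm{ALG}-\mathrm{BASE})$. These two bounds replace Lemma 3 in the proof of Theorem 3. □

## V. Limitation Under Comparable Prices

We now show that polynomial ratios persist when no resource is nearly free to reconfigure.

*Theorem 4:* On the complete network with $k,n\ge2$, the following lower bounds hold for randomized algorithms, with integer workloads and capacities and $C=O(k+n)$.

- **(a)** For suitable reconfiguration prices in $[1,\Delta]$, the ratio is $\Omega\big(\sqrt{\min\{\Delta,\max\{k,n\}\}}\big)$.
- **(b)** With all reconfiguration prices equal to one, the ratio is $\Omega(\nu^{1/3})$. For $k=n$, this holds with all workloads and capacities equal to one and link prices in $\{0,\infty\}$.

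*Remarks:* Put $X=\min\{kn,\nu\Delta\}$. A weighted geometric mean of the two bounds is $\Omega(X^{1/5})$, while Theorems 1 and 2 give $O(X\log(2knC))$. Thus, for polynomially bounded integer data, $X$ determines the worst-case ratio up to a polynomial and a logarithmic factor.

### A. A Hidden Vector

Both bounds reveal Hadamard coefficients one at a time, as in [6].

*Lemma 7:* Let $q\ge256$ be a power of two, and let $H$ be the Sylvester–Hadamard matrix of order $q$. There is a random $z^*\in[-1,1]^q$ for which $\beta=Hz^*$ is integral and the following holds. If the entries of $\beta$ are revealed in any fixed order, every online predictor has expected total absolute error at least $q^{3/2}/8$.

*Proof:* Draw $\zeta$ uniformly from $[-\frac12,\frac12]^q$. Round $H\zeta$ coordinatewise to the nearest integer vector $\beta$, and put $z^*=H\beta/q$. Then $\|z^*-\zeta\|_\infty\le1/2$.

A predictor using earlier entries of $\beta$ is also a predictor using earlier entries of $H\zeta$. Let $\epsilon_a$ be its expected absolute error on $(H\zeta)_a$. The differential entropy of $H\zeta$ is $\ln|\det H|=\frac q2\ln q$. A real random variable with mean absolute value $\epsilon$ has entropy at most $\ln(2e\epsilon)$. The chain rule therefore gives

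$$\frac q2\ln q\le\sum_a\ln(2e\epsilon_a).$$

By concavity, $\sum_a\epsilon_a\ge q^{3/2}/(2e)$. Rounding reduces the total error by at most $q/2$, and $q\ge256$. □

*Proof of Theorem 4(a):* Take the largest power of two $q\le\min\{\Delta,\max\{k,n\}/2\}$. We may assume $q\ge256$.

For each row $a$ of $H$, let $S$ contain $j^+$ if $H_{aj}=1$ and $j^-$ otherwise. Request $\xi(S)\ge q+\beta_a$, and then $\xi(S^c)\ge q-\beta_a$. By the budget, the second request forces $\xi(S)\le q+\beta_a$. The algorithm therefore moves at least the distance from its previous value of $\xi(S)$ to $q+\beta_a$. By Lemma 7, its expected movement over all rows is at least $q^{3/2}/8$. The single state $\xi(z^*)$ satisfies all $2q$ requests.

Repeat with independent vectors, and apply Lemma 3(b) or 3(c) with $b=\Delta$ and $b'=1$. Per repetition, the expected online cost is at least $\Delta q^{3/2}/16$. Apart from one additive constant, the offline cost per repetition is at most $4q\Delta+24q^2\le28q\Delta$. □

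### B. Equal Prices

With equal prices, long paths must take the place of expensive resources, and the offline solution must be able to change the tested sum cheaply. We achieve this by computing the sum along a tree.

*Proof of Theorem 4(b):* Take the largest power of four $q$ with $3q^{3/2}\le\nu$. We may assume $q\ge256$.

**Step 1: Circulations as matchings.** Consider a digraph with integer vertex capacities $c_v$. Represent $v$ by an edge cloud of constant workload $c_v$ and a cloud of capacity $c_v$, joined by an *idle link*. Represent an arc $v\to v'$ by the link from edge cloud $v$ to cloud $v'$. Close all other links.

Total workload equals total capacity, so $x=s$ and all workload and cloud capacity constraints are tight. Solutions correspond to circulations with throughput at most $c_v$ at each $v$. Closing an idle link forces equality. Idle links move no more than arcs do. Thus, apart from the initial allocation, the cost with $y=s$ is within constant factors of the circulation's movement, and every solution costs at least half that movement.

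To obtain unit data, replace each cloud and edge cloud by $c_v$ unit copies, and copy the links. Summing over copies does not increase movement, and spreading evenly preserves it. Pad with idle pairs, and give any surplus clouds or edge clouds capacity or workload zero.

**Step 2: The network.** A *wire* is a pair of opposite arcs. Take a complete binary tree with $q$ leaves. Each tree node of height $\ell$ has a left and a right terminal, both of capacity $2^\ell$.

Join the two terminals of leaf $j$ by a path of $\sqrt q$ wires through vertices of capacity one. Let $z_j$ be its net flow from left to right.

At a node $v$ of height $\ell\ge1$, wire each terminal to the corresponding terminal of the first child $v_0$. Its connection to the second child $v_1$ depends on a sign $\sigma_\ell$, common to that height. Open the two straight wires if $\sigma_\ell=1$, and the two crossed wires if $\sigma_\ell=-1$. By conservation, the net left-to-right flows through the subnetworks satisfy

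$$F_v=F_{v_0}+\sigma_\ell F_{v_1}.$$

Consequently $F_{\rm root}=(Hz)_\sigma$, where the sign vectors $\sigma$ index the rows of $H$.

Add $q$ further unit vertices. To require $F_{\rm root}=\beta_\sigma$, close the idle links of $|\beta_\sigma|\le q$ of them. Open only the arcs that lead through these vertices from the right root terminal to the left one, reversing the direction if $\beta_\sigma<0$. The remaining extra vertices have only their idle links open. The total capacity is

$$q(\sqrt q+1)+2q\log_2q+q\le3q^{3/2}.$$

Draw $z^*$ from Lemma 7. Issue one slot for each $\sigma$ in lexicographic order, with $\sigma_1$ changing most slowly. Repeat with independent vectors.

**Step 3: Online cost.** The algorithm's value of $(Hz)_\sigma$ before a slot is a prediction of $\beta_\sigma$. Correcting it moves $z$ by at least the prediction error, and every change in $z_j$ occurs on $\sqrt q$ wires. By Lemma 7, the expected cost per repetition is $\Omega(q^2)$.

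**Step 4: Offline cost.** Keep $z=z^*$ and use each wire in only one direction at a time. The capacities hold because $|F_v|\le2^\ell$ at height $\ell$. Building and removing the flows on the leaf paths costs $O(q^{3/2})$.

At height $\ell$, let $v$ and $(\sigma_1,\dots,\sigma_\ell)$ range over all possibilities. This gives $q$ values $F_v$. By orthogonality their squares sum to $2^\ell\|z^*\|_2^2\le2^\ell q$, so their absolute values sum to at most $q2^{\ell/2}$.

The flows between heights $\ell$ and $\ell+1$ depend only on $(\sigma_1,\dots,\sigma_{\ell+1})$, and each such prefix occupies one interval of slots. Building and removing these flows once per prefix takes movement at most $8q2^{\ell/2}$. The extra vertices contribute at most $4\|\beta\|_1\le4q^{3/2}$.

Summing over $\ell<\log_2q$ gives offline cost $O(q^{3/2})$ per repetition. The ratio is $\Omega(\sqrt q)=\Omega(\nu^{1/3})$. □

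## VI. Related Work

*Allocation With Reconfiguration Costs:* Lin *et al.* [11] studied the right-sizing of one data center. Buchbinder *et al.* [2] obtained logarithmic ratios for covering problems by regularization. Jiao *et al.* [1] applied the method to multi-tier networks, Wang *et al.* [12] added per-user migration costs, and Shi *et al.* [13] combined it with look-ahead. Our anchor update uses the same regularizer, and the second claim of Lemma 2 is the usual relative-entropy argument, as in [14].

*Chasing Convex Sets and Matchings:* Argue *et al.* [5] and Sellke [4] proved linear upper bounds for convex body chasing. Bubeck *et al.* [6] gave a Hadamard lower bound of order $\sqrt D$ in $\ell_1$. Christianson [7] proved a linear lower bound in every norm, using the construction of Bubeck, Coester, and Rabani [8].

Bhattacharya *et al.* [3] gave logarithmic ratios for positive bodies with relaxed packing constraints, and an $\Omega(\sqrt D)$ lower bound for general positive bodies without relaxation. They also obtained polylogarithmic competitive recourse for *approximate* bipartite matching. Gupta *et al.* [9] proved computational hardness of approximation for *integral* multistage perfect matching. Theorem 4(b) concerns exact fractional matchings and needs no complexity assumption.

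*Sources of the Techniques:* A recursive random race between two sides goes back to lower bounds such as [15]. The term $M^2V(\phi)$ in Lemma 5 is a fractional form of the escape price of [8]. Enforcing a polytope by repeating its halfspaces is standard; see [3]. Hadamard matrices have been used to build ill-conditioned sign matrices [16].

The closest result is [7], whose requests are convex hulls of points at many scales. Theorem 3 attains the same linear order with one fixed transportation network and small integer data. This relies on the game of Section IV-C having a single nontrivial coefficient, which (6) supplies at constant overhead.

## VII. Conclusion

With dedicated resources, hard capacities, and worst-case prices, the optimal competitive ratio on a complete two-tier network with at least two nodes per tier is linear in the number of links. Neither randomization nor a fixed prediction window changes this. For integer data and comparable reconfiguration prices, regularization with cycle repairs gives a ratio linear in the smaller tier, up to a logarithm, and some polynomial growth is necessary. The exact exponents in this regime remain open, including the gap between $n^{1/3}$ and $n\log n$ for fractional perfect matching.
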